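\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{recalled}{Theorem}
\renewcommand{\therecalled}{\Alph{recalled}}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\z}{\langle z\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\AD}{\mathit{AD}(1,n)}
\newcommand{\mm}{\mathfrak m}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title{\bf Logarithmic Sobolev inequality for the subcritical $\AD$ model and hypercontractivity of subcritical affine diffusions under a rank condition}
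\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study subcritical affine diffusions on $\R_+^m\times\R^n$ in which each non-negative coordinate has non-zero noise and positive immigration. Neither reversibility nor the Feller condition is assumed. Our first result concerns the models with $m=1$ that are elliptic in the interior. We give a necessary and sufficient algebraic condition for the stationary law to satisfy the logarithmic Sobolev inequality for the carr\'e du champ of the process. Every subcritical $\AD$ model satisfies it. Then, for arbitrary $m$ and under a Kalman rank condition on the stochastic volatility, we prove that the semigroup is hypercontractive and Hilbert--Schmidt for large times, we compute its $L^2$ spectrum, and we find the exact order at which it contracts relative entropy. Finally, we give a model, elliptic in the interior but violating the rank condition, which is exponentially ergodic in total variation and whose entropy contraction coefficient equals one at all times.
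\end{abstract}

\section{Introduction}

The affine diffusions of Duffie, Filipovi\'c and Schachermayer \cite{DFS} combine Cox--Ingersoll--Ross (CIR) and Ornstein--Uhlenbeck dynamics on the state space $\mathcal D=\R_+^m\times\R^n$. For $m,n\ge1$, we consider the solution $Z=(Y,X)$ of
\begin{equation}\label{model}
\begin{cases}
\mathrm dY^i_t=\big(a_i-(bY_t)_i\big)\dd t+\sqrt{2Y^i_t}\dd B^i_t,\qquad 1\le i\le m,\\[2pt]
\mathrm dX_t=-(\kappa Y_t+\theta X_t)\dd t+\sqrt2\,\sigma_0\dd W^0_t+\sum_{i=1}^m\sqrt{2Y^i_t}\,\sigma_i\dd W^i_t .
\end{cases}
\end{equation}
The Brownian motions $B^i$ in $\R$ and $W^i$ in $\R^n$ are independent, the $\sigma_i$ are $n\times n$ matrices, and $b_{ij}\le0$ for $i\ne j$. \emph{Throughout the paper, all the $a_i$ are positive and the model is subcritical}: the eigenvalues $\lambda_1,\dots,\lambda_{m+n}$ of
\[
\Theta=\begin{pmatrix}b&0\\ \kappa&\theta\end{pmatrix}
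\]
have positive real parts. Any subcritical affine diffusion whose non-negative coordinates all have non-zero noise and positive constant drift takes this form after an affine change of variables, see \cite{FM}. We never assume the Feller condition $a_i\ge1$. The $\AD$ model of Ben Alaya, Dahbi and Fathallah \cite{BDF} is the case where $m=1$, $\sigma_0=0$ and $\sigma_1$ is invertible. We write $(P_t)$ for the semigroup, $\mu$ for the stationary law, and
\[
\Gamma(f)=\sum_{i=1}^m y_i\big((\partial_{y_i}f)^2+|\sigma_i\tr\nabla_xf|^2\big)+|\sigma_0\tr\nabla_xf|^2
\]
for the carr\'e du champ.

Statistical inference for these models rests on their ergodic properties. Existence and uniqueness of $\mu$ follow from Jin, Kremer and R\"udiger \cite{JKR}. Exponential ergodicity in weighted total variation was obtained by Foster--Lyapunov arguments in \cite{BDLP,BP} for two-factor models and in \cite{BDF} for $\AD$. For general affine processes, Friesen et al.\ treat Wasserstein distances in \cite{FJR}, and total variation in \cite{FJKR} under a boundary non-attainment condition and a rank condition on $\sigma_0$. For a non-reversible process, such results do not by themselves give an $L^2$ spectral gap or a contraction of entropy.

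Much more is known for the two building blocks. Ornstein--Uhlenbeck semigroups are hypercontractive \cite{Nelson,Gross,CMG}, their spectrum is explicit \cite{MPP}, and so is their rate of entropy decay \cite{AE}. For the scalar CIR (Laguerre) semigroup see \cite{KS,BGL}, and for spectral results on scalar branching processes with immigration see \cite{Stannat}. When the blocks are coupled, $\mu$ has in general no explicit density and its tails are only exponential. In the $\AD$ model, moreover, the whole diffusion matrix vanishes on the unbounded boundary $\{y=0\}$.

The closest results that we know of come from sub-Riemannian analysis. When $\kappa=0$, $\theta=bI_n$ and $(2a,n)$ are the horizontal and central dimensions of an H-type group, the stationary law of $\AD$ is, up to scaling, the radial part of the heat kernel measure of the group. Its logarithmic Sobolev inequality then follows from the work of H.-Q.~Li \cite{Li}, Hebisch and Zegarli\'nski \cite{HZ} and Eldredge \cite{Eldredge}, which uses sharp estimates of an explicit kernel. Compactness and the spectrum in that case are due to Lust-Piquard \cite{LP}.

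Our aim is to develop this theory for the coupled models. After the preliminaries of the second section, the third section gives differential inequalities for the stationary density of $\AD$. They come from the conditional mean of the past volatility, and need no asymptotic expansion. In the fourth section we take $m=1$ and $\sigma_0\sigma_0\tr+\sigma_1\sigma_1\tr$ positive definite, and we prove that
\begin{equation}\label{LSI}
\Ent_\mu(f^2)\le C_{LS}\,\mu(\Gamma(f)),\qquad f\in\mathcal C^1_b(\mathcal D),
\end{equation}
holds with a finite constant if and only if the range of $\sigma_1$ contains $\kappa$ and is $\theta$-invariant, see Theorem \ref{thm:LSI}. In particular, \eqref{LSI} holds for every subcritical $\AD$ model. The last section treats arbitrary $m$ under the rank condition
\begin{equation}\label{K}
\text{the smallest $\theta$-invariant subspace containing the ranges of $\sigma_1,\dots,\sigma_m$ is $\R^n$,}\tag{K}
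\end{equation}
which holds for $\AD$ and for an open dense set of parameters. With $\varrho(t)=\|e^{-t\Theta}\|$ and $H(\nu)$ the relative entropy of $\nu$ with respect to $\mu$, we prove that
\[
\|P_t\|_{L^2(\mu)\to L^q(\mu)}=1\quad\text{for }2\le q\le \frac c{\varrho(t)},
\qquad
\eta(t):=\sup_{0<H(\nu)<\infty}\frac{H(\nu P_t)}{H(\nu)}\asymp\varrho(t),
\]
and we identify the spectrum, see Theorem \ref{thm:hyper}. It follows that stationary time averages obey the same Chernoff bounds as independent samples. Theorem \ref{thm:counter} shows that \eqref{K} cannot be replaced by the rank condition on $\sigma_0$ used in \cite{FJKR}. An appendix states the classical results that we quote.

\section{Preliminary}

For $z=(y,x)\in\R^{m+n}$, let $|y|=\sum_i|y_i|$, let $|x|$ be the Euclidean norm, and put $|z|=|y|+|x|$ and $\z=1+|z|$. The norm in $\varrho(t)$ is the associated operator norm. The letters $c,C$ denote positive constants which depend only on the model and may change from line to line; $\asymp$ means comparable up to such constants. We write $\|\cdot\|_p$ and $\|\cdot\|_{p\to q}$ for norms relative to $\mu$, and $\Ent_\mu(f)=\mu(f\log f)-\mu(f)\log\mu(f)$. The generator is $\mathcal A$, so that $\mathcal Af^2=2f\mathcal Af+2\Gamma(f)$.

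Let $\lambda=\min_j\operatorname{Re}\lambda_j$. The Jordan form gives $\varrho(t)\asymp(1+t)^ke^{-\lambda t}$ for some $k\in\N=\{0,1,\dots\}$, hence
\begin{equation}\label{rho}
\varrho(t-s)\le Ce^{\lambda s}\varrho(t),\qquad 0\le s\le t.
\end{equation}
For complex $u=(u^Y,u^X)$ with $\operatorname{Re}u^Y\le0$ and $\operatorname{Re}u^X=0$, the affine transform formula \cite{DFS} reads
\begin{equation}\label{affine}
\E_ze^{u\cdot Z_t}=\exp\Big(\psi_t\cdot z+\int_0^t\big(a\cdot\psi^Y_s+\psi_s^X\cdot\sigma_0\sigma_0\tr\psi^X_s\big)\dd s\Big),
\qquad \psi'=-\Theta\tr\psi+Q(\psi),\quad\psi_0=u,
\end{equation}
where $Q_i(u)=u_i^2+u^X\cdot\sigma_i\sigma_i\tr u^X$ for $i\le m$ and $Q_i=0$ otherwise.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=\arabic*)]
\item There is $\eps_0>0$ such that $\mu(e^{\eps_0|z|})<\infty$ and $\E_ze^{\eps_0|Z_t|}\le Ce^{C\varrho(t)|z|}$ for all $t,z$. The second bound remains true if $a$ or $\sigma_0$ is replaced by zero on some time intervals.
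\item We have $Y^i\ge \check Y^i$, where the $\check Y^i$ are the independent CIR processes obtained by deleting the off-diagonal entries of $b$. The $y$-marginal of $\mu$ stochastically dominates a product of gamma laws with shapes $a_i$ and rates $b_{ii}>0$.
\item If $a$ is replaced by zero, then $\PP_z(Y_t=0)=e^{-v(t)\cdot y}$ with $|v(t)|\le C\varrho(t)$ for $t\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) For small real $u$, linearized stability gives $|\psi_t|\le Ce^{-2\lambda t/3}$. Duhamel's formula and \eqref{rho} improve this to $|\psi_t|\le C\varrho(t)$. Since a positive local martingale is a supermartingale, \eqref{affine} holds for such $u$ as an upper bound, also when $a$ or $\sigma_0$ is switched off. We sum over $u\in\{-\eps_0,\eps_0\}^{m+n}$, and let $t\to\infty$ for the assertion on $\mu$.

2) This is the one-dimensional comparison theorem, followed by $t\to\infty$. The $b_{ii}$ are positive because $\E\check Y^i_t\le\E Y^i_t$ is bounded.

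3) By \eqref{affine}, $v$ is the increasing limit, as $r\to\infty$, of the non-negative solutions of $v_i'=-v_i^2-(b\tr v)_i$, $v_i(0)=r$. Their largest coordinate is a subsolution of $u'=Cu-u^2$, so $v(1)$ is finite. As $e^{-tb\tr}$ has non-negative entries, $v(t)\le e^{-(t-1)b\tr}v(1)$.
\end{proof}

The following link between hypercontractivity and entropy goes back to Ahlswede and G\'acs \cite{AG}.

\begin{lemma}\label{lem:entropy}
If $\|P_t\|_{p\to q}\le K$ with $1\le p\le q<\infty$, then $H(\nu P_t)\le\frac pqH(\nu)+p\log K$ for every law $\nu$.
\end{lemma}

\begin{proof}
For bounded $f$, Jensen's inequality and the variational formula for entropy give
\[
\nu(P_tf)\le\tfrac pq\,\nu\big(\log(P_te^{f/p})^q\big)\le\tfrac pqH(\nu)+p\log K+\log\mu(e^f).
\]
We subtract $\log\mu(e^f)$ and take the supremum over $f$.
\end{proof}

Finally, when $m=1$, we rescale time and $Y$ so that $b=1$; this only changes constants. The stationary CIR process is reversible. Solving the equation for $X$ from time $-\infty$ and reversing time therefore gives the following representation. The measure $\mu$ is the law of $(Y_0,X)$, where $(Y_s)_{s\ge0}$ is a stationary CIR process and, given $Y$, the vector $X$ is Gaussian with mean and covariance
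\begin{equation}\label{rep}
M=-\int_0^\infty Y_s\,e^{-s\theta}\kappa\dd s,\qquad
\Sigma=\Sigma_0+2\int_0^\infty Y_s\,e^{-s\theta}\sigma_1\sigma_1\tr e^{-s\theta\tr}\dd s .
\end{equation}
The deterministic matrix $\Sigma_0$ is the contribution of $\sigma_0$.

\section{Stationary density}\label{sec:density}

In this section $m=b=1$ and $\sigma_1\sigma_1\tr=I_n$. We let $\mu$ be the law defined by \eqref{rep} with an \emph{arbitrary} positive semi-definite $\Sigma_0$, and $\PP_y$ denotes conditioning on $Y_0=y$ in that representation. Put
\[
\mm(\mathrm dz)=y^{a-1}\dd y\dd x,\qquad \mathcal L=y\partial_y^2+a\partial_y .
\]

\begin{theorem}\label{thm:density}
The law $\mu$ has a positive density $\varpi$ with respect to $\mm$, smooth up to the boundary of $\mathcal D$, with the following properties.
\begin{enumerate}[label=\arabic*)]
\item $|\log\varpi|\le C\z$, \ $|\nabla_x\log\varpi|\le C$ \ and \ $y\,(\partial_y\log\varpi)^2\le C\z$.
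\item $\mathcal L\varpi\ge\big(c\z-C(1+y)\big)\varpi$.
\item There is a vector field $\tau:\mathcal D\to\R^n$ with $|\tau|\le C\z$ such that, for all Lipschitz $\phi$ with compact support in the closed half-space $\mathcal D$,
\[
\mu\big((y-a)\phi\big)=\mu\big(y\,\partial_y\phi+\tau\cdot\nabla_x\phi\big).
\]
\end{enumerate}
\end{theorem}

The main assertion is the second one. A large value of $X$ forces the recent volatility to have been large. The conditional mean of that volatility obeys a linear differential inequality in time, so it cannot become large unless it, or one of its first two derivatives, is large at time zero. These three quantities are expressed through $y$, $\partial_y\varpi/\varpi$ and $\mathcal L\varpi/\varpi$. We need one lemma, proved at the end of the section.

\begin{lemma}\label{lem:factor}
Under $\PP_0$, the characteristic function of $X$ decreases faster than any power. Moreover, the law of $X$ has a convolution factor with a bounded positive $\mathcal C^2$ density $J$ such that $|\nabla J|+|\nabla^2J|\le CJ$.
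\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:density}]
\textbf{Step 1: Fourier transforms.} For $\xi\in\R^n$, let $\xi_s=e^{-s\theta\tr}\xi$ and $w(s)=i\kappa\cdot\xi_s+|\xi_s|^2$. Since $\operatorname{Re}w\ge0$, the Riccati formula for the Laplace functional of the CIR process, applied on a finite horizon tending to infinity, gives
\begin{equation}\label{fourier}
\E_ye^{i\xi\cdot X}=e^{-\xi\cdot\Sigma_0\xi/2}\,\E_ye^{-\int_0^\infty wY}
=\exp\Big(-\tfrac12\xi\cdot\Sigma_0\xi+y\beta(0)+a\int_0^\infty\beta\Big),\qquad \beta'=w+\beta-\beta^2 .
\end{equation}
Here $\beta(s)=\Psi(\xi_s)$, where $e^{y\Psi}$ is the characteristic function of $X$ when $a=0$ and $\Sigma_0=0$. Thus $\Psi$ is the exponent of a square integrable L\'evy process $(L_y)_{y\ge0}$. In particular, $\operatorname{Re}\beta\le0$ and $|\beta(s)|\le Ce^{-cs}(1+|\xi|^2)$.

The bounded martingale $\mathcal M_s=\exp(-\int_0^swY+\beta(s)Y_s+a\int_s^\infty\beta)$ satisfies $\mathrm d\mathcal M=\beta\mathcal M\sqrt{2Y}\dd B$. By It\^o's formula for $Y\mathcal M$, the ratio $\gamma(s)=\E_y(Y_se^{i\xi\cdot X})/\E_ye^{i\xi\cdot X}$ solves
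\begin{equation}\label{gamma}
\gamma'=a+(2\beta-1)\gamma,\qquad\gamma(0)=y .
\end{equation}
Consequently,
\[
\gamma(s)=ye^{-s}e^{2\int_0^s\beta}+a\int_0^se^{-(s-r)}e^{2\int_r^s\beta}\dd r .
\]
Each $\exp(2\int_r^s\beta)$ is a characteristic function of $\xi$. Hence $\gamma(s)$ is the Fourier transform of a finite positive measure.

\textbf{Step 2: derivatives in $x$.} Let $F(y,\cdot)$ and $G_s(y,\cdot)$ be the densities of $\PP_y(X\in\mathrm dx)$ and $\E_y(Y_s;X\in\mathrm dx)$. The functions $\beta,\gamma,\gamma',\gamma''$ grow polynomially in $\xi$. By Lemma \ref{lem:factor} and Fourier inversion, $F$ and $G_s$ exist, are smooth on $\mathcal D$, and $G_s$ is $\mathcal C^2$ in $s$. As $Y_0$ is gamma distributed, $\varpi$ is a constant multiple of $e^{-y}F$.

By Step 1, both $F(y,\cdot)$ and $G_s(y,\cdot)$ are convolutions of $J$ with positive measures. Therefore $0<F\le C$ and, uniformly in $s$ and $z$,
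\begin{equation}\label{loglip}
|\nabla_xF|+|\nabla_x^2F|\le CF,\qquad |\nabla_xG_s|+|\nabla^2_xG_s|\le CG_s .
\end{equation}
We have $F(y+h,x)=\E F(y,x-L_h)$, and $\log F$ has bounded first and second derivatives in $x$. Jensen's inequality gives $\log F(y+h,x)\ge\log F(y,x)-C|\E L_h|-C\E|L_h|^2$. Thus
\begin{equation}\label{lower}
\partial_y\log F\ge-C,\qquad\text{and so}\qquad F\ge e^{-C\z}.
\end{equation}

\textbf{Step 3: size of the past volatility.} Fix $z$, and put $g(s)=G_s(z)/F(z)$ and $g^*(s)=\sup_{r\le s}g(r)$. Note that $g(0)=y$. By \eqref{loglip}, $F$ and $G_s$ vary by a bounded factor on the unit ball around $x$. Jensen's inequality, \eqref{lower} and $\E_ye^{Y_s/2}\le2^ae^y$ give, for all $s\ge0$,
\begin{equation}\label{gup}
g(s)\le C\,\E_y\big(Y_s\,\big|\,|X-x|\le1\big)\le C\log\frac{\E_ye^{Y_s/2}}{\PP_y(|X-x|\le1)}\le C\z .
\end{equation}
Conversely, Gaussian integration by parts given $Y$ yields
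\[
xF=-\Sigma_0\nabla_xF-\int_0^\infty e^{-s\theta}\big(\kappa G_s+2e^{-s\theta\tr}\nabla_xG_s\big)\dd s .
\]
Hence $|x|\le C+C\int_0^\infty e^{-cs}g(s)\dd s$ by \eqref{loglip}. By \eqref{gup}, there is $T$, independent of $z$, such that the times $s>T$ contribute at most $\z/2$ to this bound. Therefore
\begin{equation}\label{glow}
\z\le C\big(1+g^*(T)\big).
\end{equation}

\textbf{Step 4: a differential inequality.} Put $p=\beta-\frac12$ and $V=w+\frac14$, so that $p'=V-p^2$ and $\gamma'=a+2p\gamma$. Differentiation gives $\gamma''=2V\gamma+2(p^2\gamma+ap)$ and $(p^2\gamma+ap)'=V\gamma'$. Hence
\begin{equation}\label{third}
(\gamma''-4V\gamma)'=-2w'\gamma .
\end{equation}
This is the classical third-order equation for products of solutions of $u''=Vu$. Its integrated form is
\[
\gamma''(s)-2\big(yp(0)^2+ap(0)\big)=4V(s)\gamma(s)-2V(0)\gamma(0)-2\int_0^sw'\gamma .
\]
We multiply by $\E_ye^{i\xi\cdot X}$ and invert the Fourier transform. By \eqref{fourier}, $p(0)$ acts on $F$ as $\partial_y-\frac12$. The multipliers $V(s)$ and $w'(s)$ act as second-order differential operators in $x$, whose coefficients do not depend on $z$ and are respectively $O(1)$ and $O(e^{-cs})$. Set
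\[
\chi=e^{-y/2}F,\qquad \ell=\partial_y\log\chi,\qquad k=\mathcal L\chi/\chi .
\]
Using \eqref{loglip} and \eqref{gamma}, we obtain
\begin{equation}\label{ode}
g(0)=y,\qquad g'(0)=a+2y\ell,\qquad |g''(s)-2k|\le Cg^*(s)\quad(s\ge0).
\end{equation}
There is $s\in[0,2]$ with $g''(s)=g(2)-2g(1)+g(0)$. So \eqref{gup} and \eqref{ode} imply
\begin{equation}\label{kup}
|k|\le C\z .
\end{equation}

\textbf{Step 5: proof of 1).} Fix $x$ and $y_0>0$. By \eqref{kup}, $k\le K:=C(1+y_0+|x|)$ for $0\le y\le y_0$. We have $k=y\partial_y\ell+y\ell^2+a\ell$. Thus $\partial_y(y^a\ell)\le Ky^{a-1}$, and $\ell\le K/a$ on $[0,y_0]$. The function $u=\sqrt y\,\ell$ vanishes at $y=0$ and, wherever it is positive,
\[
\sqrt y\,\partial_yu=k-u^2+(\tfrac12-a)\ell\le K\big(1+\tfrac1{2a}\big)-u^2 .
\]
So $u$ cannot exceed $C\sqrt K$ on $[0,y_0]$. Together with \eqref{lower}, this gives $y\ell^2\le C\z$. Assertion 1) now follows from Step 2.

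\textbf{Step 6: proof of 2).} By \eqref{ode} and Taylor's formula, for $s\le T$,
\[
g^*(s)\le y+T|g'(0)|+T^2k_++CT\int_0^sg^* .
\]
Gronwall's lemma, \eqref{glow} and $y|\ell|\le C\sqrt{y\z}$ give $\z\le C(1+y+\sqrt{y\z}+k_+)$. Absorbing the square root, we get $\z\le C(1+y+k_+)$. Hence $k\ge c\z-C(1+y)$ when $k\ge0$. When $k<0$ we have $\z\le C(1+y)$, and the same inequality follows from \eqref{kup}. It remains to use
\[
\mathcal L\varpi/\varpi=k-y\ell+y/4-a/2
\]
and to absorb $y|\ell|$ once more.

\textbf{Step 7: proof of 3).} By \eqref{third}, $(\gamma''-4w\gamma)'=\gamma'-2w'\gamma$. It follows that
\[
\frac{\mathrm d}{\mathrm ds}\Big[(1-e^{-s})(\gamma''-4w\gamma)-e^{-s}\gamma'-\gamma\Big]=-\big(4e^{-s}w+2(1-e^{-s})w'\big)\gamma .
\]
By \eqref{gamma}, $\gamma\to a$ and $\gamma',\gamma''\to0$ as $s\to\infty$. So the bracket tends to $-a$, while it equals $-a-2y\beta(0)$ at $s=0$. Therefore
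\[
y\beta(0)=-\int_0^\infty\big(2e^{-s}w+(1-e^{-s})w'\big)\gamma\dd s .
\]
As polynomials in $\xi$, $w$ and $w'$ have no constant term. Fourier inversion thus gives $y\partial_yF=-\operatorname{div}_x(\tau F)$, where $\tau F$ is an integral of linear combinations of $G_s$ and $\nabla_xG_s$ with coefficients $O(e^{-cs})$. By \eqref{loglip} and \eqref{gup}, $|\tau|\le C\z$. Assertion 3) follows by integrating by parts against $y^{a-1}e^{-y}F$. The boundary term contains $y^a$ and vanishes.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:factor}]
We apply Theorem \ref{A} with $I=[0,1]$. Since $M$ and $\Sigma-\Sigma_0$ are linear in $Y$, the law of $X$ has an infinitely divisible factor with exponent
\begin{equation}\label{exponent}
\int\mathbf n(\mathrm d\omega)\int_{\R^n}(e^{i\xi\cdot x}-1)\,\varphi_\omega(x)\dd x .
\end{equation}
Here $\varphi_\omega$ is the Gaussian density whose mean $M_\omega$ and covariance $\Sigma_\omega$ are given by \eqref{rep} with $Y=\omega$ and $\Sigma_0=0$. The path $\omega$ is supported in $[0,1]$. If $s=\int\omega$ is its area, then $|M_\omega|\le Cs$ and $2c_1sI_n\le\Sigma_\omega\le CsI_n$. Hence
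\[
\varphi_\omega(x)\ge c_2e^{-Cs}\,(2\pi c_1s)^{-n/2}e^{-|x|^2/(2c_1s)} .
\]
For every integer $N\ge1$, the intensity of $s$ under $\mathbf n$ is at least $aNs^{-1}e^{-r_Ns}\dd s$. Put $\alpha=c_2aN$ and $K=C+r_N$. The L\'evy measure in \eqref{exponent} then dominates
\[
\int_0^\infty\mathcal N(0,c_1sI_n)\,\alpha s^{-1}e^{-Ks}\dd s .
\]
This is the L\'evy measure of the mixture of the laws $\mathcal N(0,c_1sI_n)$ by a gamma law of shape $\alpha$ and rate $K$. That mixture has no Gaussian component, so it is a convolution factor of the law of $X$. Its characteristic function is $(1+c_1|\xi|^2/2K)^{-\alpha}$ and $\alpha$ is arbitrarily large, which proves the first claim.

Its density is proportional to $J_{\alpha-n/2}$, where
\[
J_p(x)=\int_0^\infty s^{p-1}e^{-Ks-|x|^2/(2c_1s)}\dd s\asymp(1+|x|)^{p-1/2}e^{-|x|\sqrt{2K/c_1}}\qquad(p>0)
\]
by the standard asymptotics of the Macdonald function. We have $\nabla J_p=-c_1^{-1}xJ_{p-1}$ and $\nabla^2J_p=-c_1^{-1}J_{p-1}I_n+c_1^{-2}xx\tr J_{p-2}$. The second claim follows on fixing $N$ with $\alpha-n/2>2$.
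\end{proof}

\section{Logarithmic Sobolev inequality}

\begin{theorem}\label{thm:LSI}
Consider the subcritical model \eqref{model} with $m=1$, $a>0$ and $\sigma_0\sigma_0\tr+\sigma_1\sigma_1\tr$ positive definite. Let $\mathcal R$ be the range of $\sigma_1$.
\begin{enumerate}[label=\arabic*)]
\item Inequality \eqref{LSI} holds for some $C_{LS}<\infty$ if and only if $\kappa\in\mathcal R$ and $\theta\mathcal R\subset\mathcal R$. In particular, it holds for every subcritical $\AD$ model.
\item In that case, for all $t\ge0$, all $1<p\le q\le1+(p-1)e^{4t/C_{LS}}$ and all laws $\nu$,
\[
\|P_t\|_{p\to q}=1,\qquad H(\nu P_t)\le e^{-4t/C_{LS}}H(\nu).
\]
\end{enumerate}
\end{theorem}

To pass from Theorem \ref{thm:density} to \eqref{LSI}, we follow the $U$-bound scheme of Hebisch and Zegarli\'nski \cite{HZ}. It requires two inequalities of standard type for the reference measure $\mm$. We prove them after the theorem.

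\begin{lemma}\label{lem:nash}
Let $a>0$ and $n\ge1$. On each box $\mathcal Q=[0,R]\times[-R,R]^n$, Lipschitz functions satisfy
\[
\inf_{\alpha\in\R}\int_{\mathcal Q}(h-\alpha)^2\dd\mm\le C_R\int_{\mathcal Q}y|\nabla h|^2\dd\mm .
\]
If $h$ is Lipschitz with compact support in $\mathcal D$ and $\int h^2\dd\mm=1$, then
\[
\int h^2\log h^2\dd\mm\le C+C\int y|\nabla h|^2\dd\mm .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:LSI}]
In the first two steps, $\mu$ is any of the laws of Section \ref{sec:density}, and $\mathcal E(f)=\mu(y|\nabla f|^2)$.

\textbf{Step 1: the $U$-bound.} We claim that
\begin{equation}\label{U}
U(f):=\mu(\z f^2)\le C\mathcal E(f)+C\mu(f^2),\qquad f\in\mathcal C^1_b(\mathcal D).
\end{equation}
By a cut-off we may assume that $f$ has compact support. The operator $\mathcal L$ is symmetric with respect to $\mm$. Assertions 2) and 1) of Theorem \ref{thm:density} give
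\[
cU(f)-C\mu\big((1+y)f^2\big)\le\int f^2\mathcal L\varpi\dd\mm=-2\mu\big(yf\,\partial_yf\,\partial_y\log\varpi\big)\le C\sqrt{\mathcal E(f)U(f)} .
\]
It remains to control $\mu(yf^2)$. Let $\zeta=y/\z$, so that $|\nabla\zeta|\le C/\z$. Assertion 3) with $\phi=\zeta^2f^2$ gives
\[
\mu(y\zeta^2f^2)\le C\mu(f^2)+C\mu\big(y|f||\nabla f|\big)\le C\mu(f^2)+C\sqrt{\mathcal E(f)U(f)} .
\]
For every $\delta>0$ we have $y\le\delta\z+\delta^{-2}y\zeta^2$. Taking $\delta$ small, we obtain $U(f)\le C\mu(f^2)+C\sqrt{\mathcal E(f)U(f)}$, which implies \eqref{U}.

\textbf{Step 2: the inequality for $\mathcal E$.} Let $f$ have compact support and $\mu(f^2)=1$. We apply Lemma \ref{lem:nash} to $h=f\sqrt\varpi$. By assertion 1) of Theorem \ref{thm:density},
\[
\Ent_\mu(f^2)=\int h^2\log h^2\dd\mm-\mu(f^2\log\varpi)\le C+C\mathcal E(f)+CU(f).
\]
By \eqref{U}, homogeneity and a cut-off, $\Ent_\mu(f^2)\le C\mathcal E(f)+C\mu(f^2)$ on $\mathcal C^1_b(\mathcal D)$.

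Next, $\varpi$ is bounded above and below on $\mathcal Q$, and $\z\ge R$ outside $\mathcal Q$. By Lemma \ref{lem:nash} and \eqref{U}, for a suitable $\alpha\in\R$,
\[
\mu\big((f-\alpha)^2\big)\le C_R\,\mathcal E(f)+\frac CR\Big(\mathcal E(f)+\mu\big((f-\alpha)^2\big)\Big).
\]
We take $R$ large and then use Theorem \ref{B}\,2). This yields
\begin{equation}\label{core}
\Var_\mu(f)+\Ent_\mu(f^2)\le C\mathcal E(f).
\end{equation}
In particular, \eqref{LSI} holds whenever $\sigma_1$ is invertible.

\textbf{Step 3: sufficiency.} Let $\mu$ again be the stationary law, and suppose that $\kappa\in\mathcal R$ and $\theta\mathcal R\subset\mathcal R$. The ranges of $\sigma_0$ and $\sigma_1$ span $\R^n$. So there are linear coordinates $x=(x',x'')$ in which $\mathcal R=\{x''=0\}$, $\sigma_1\sigma_1\tr=\operatorname{diag}(I,0)$, and $\{x'=0\}$ lies in the range of $\sigma_0$. In these coordinates,
\[
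\Gamma(f)\ge y\big((\partial_yf)^2+|\nabla_{x'}f|^2\big)+c|\nabla_{x''}f|^2 .
\]
By \eqref{rep}, $X$ is the sum of an $\mathcal R$-valued vector driven by $Y$ and an independent centered Gaussian vector. We regress the $x'$-component of this Gaussian vector on its $x''$-component, which is $X''$. This gives a matrix $A$ such that $(Y_0,X'-AX'')$ is independent of $X''$ and has one of the laws of Section \ref{sec:density}. Hence \eqref{core} holds conditionally on $X''=x''$, with a constant independent of $x''$. If $\mathcal R=\{0\}$, the conditional law is a gamma law, which is covered by \eqref{core} for functions of $y$ alone.

Write $\mu''$ for this conditional law and $\Phi(x'')=\mu''(f^2)$. The gradient $S$ in $x''$ of the logarithm of the conditional density is centered under $\mu''$, and it is bounded by Theorem \ref{thm:density}\,1). Thus
\[
\nabla\Phi=2\mu''(f\nabla_{x''}f)+\mu''\big((f^2-\mu''(f)^2)S\big),
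\qquad
|\nabla\sqrt\Phi|^2\le2\mu''(|\nabla_{x''}f|^2)+C\Var_{\mu''}(f).
\]
Now $\Ent_\mu(f^2)=\E\Ent_{\mu''}(f^2)+\Ent(\Phi(X''))$. We apply the Gaussian logarithmic Sobolev inequality \cite{Gross} to the last term, and \eqref{core} to the conditional entropy and variance. This proves \eqref{LSI}.

\textbf{Step 4: necessity.} If the condition fails, there is $u$ with $\sigma_1\tr u=0$ such that $\kappa\cdot u\ne0$ or $\sigma_1\tr\theta\tr u\ne0$. Then $\Gamma(u\cdot x)$ is constant. By Theorem \ref{B}\,3), inequality \eqref{LSI} would make $\mu(e^{ru\cdot x})$ finite for all real $r$. On the other hand, with $u_s=e^{-s\theta\tr}u$, representation \eqref{rep} gives
\[
\mu(e^{ru\cdot x})\ge\E\exp\int_0^\infty\big(r^2|\sigma_1\tr u_s|^2-r\kappa\cdot u_s\big)Y_s\dd s .
\]
The coefficient of $Y_s$ tends to $+\infty$ uniformly on some interval $I$, either as $r\to+\infty$ or as $r\to-\infty$. By Theorem \ref{A}, $Y$ has an independent summand $Y^I$, supported in $I$, with $\E\exp(r_1\int Y^I)=\infty$. So the expectation is infinite for some $r$, a contradiction.

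\textbf{Step 5: proof of 2).} We check that the argument of Gross \cite{Gross} applies. Let $\mathcal C$ be the algebra of real functions that are finite linear combinations of the exponentials in \eqref{affine}. It is stable under $P_t$ and its elements have bounded derivatives. The functions $\phi^2+\eps$ with $\phi\in\mathcal C$ and $\eps>0$ are dense in the positive cone of $L^p(\mu)$. Let $f$ be such a function, $f_t=P_tf$ and $q=q(t)=1+(p-1)e^{4t/C_{LS}}$. Stationarity gives $\mu(\mathcal Af_t^q)=0$, whence
\[
q^2\mu(f_t^q)\,\frac{\mathrm d}{\mathrm dt}\log\|f_t\|_{q}=q'\Ent_\mu(f_t^q)-4(q-1)\,\mu\big(\Gamma(f_t^{q/2})\big)\le0 .
\]
This proves the first assertion. The second follows from Lemma \ref{lem:entropy} as $p\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nash}]
On the cube $[0,1]^{1+n}$, put $\bar h(x)=2\int_{1/2}^1h(y,x)\dd y$. By the Cauchy--Schwarz inequality,
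\[
|h(y,x)-\bar h(x)|^2\le\int_{y\wedge\frac12}^1s^{-a}\dd s\int_0^1s^a|\partial_yh(s,x)|^2\dd s .
\]
The first factor is integrable against $y^{a-1}\dd y$. Combined with the usual Poincar\'e inequality for $\bar h$, this proves the first claim on the cube, and then on $\mathcal Q$ by scaling.

For $\eps>0$, we partition $\mathcal D$ into cells $[j^2\eps,(j+1)^2\eps]\times\mathcal Q'$, where $j\in\N$ and $\mathcal Q'$ is a cube of side $(j+1)\eps$. On every cell, the Poincar\'e inequality of the lemma holds with constant $C\eps$. For $j=0$ this follows by scaling. For $j\ge1$ it follows from the Euclidean inequality, because $y\asymp j^2\eps$ and the diameter is at most $Cj\eps$. Each cell has measure at least $c(j+1)^{2a-1+n}\eps^{a+n}\ge c\eps^{a+n}$. Summing over the cells,
\[
\int h^2\dd\mm\le C\eps\int y|\nabla h|^2\dd\mm+C\eps^{-(a+n)}\Big(\int|h|\dd\mm\Big)^2 .
\]
Optimizing in $\eps$ gives a Nash inequality of dimension $2(a+n)>2$. By Theorem \ref{B}\,1), $\|h\|^2_{L^r(\mm)}\le C\int y|\nabla h|^2\dd\mm$ for some $r>2$. Finally, $\int h^2\log h^2\dd\mm\le\frac r{r-2}\log\|h\|_{L^r(\mm)}^2$ by Jensen's inequality.
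\end{proof}

\begin{remark}
Inequality \eqref{LSI} also holds for any $m$ if $b$ is diagonal and $\sigma_1,\dots,\sigma_m$ are invertible. Indeed, $\mu$ is then the image of a product of $m$ one-factor stationary laws under $(y_i,x_i)_{i\le m}\mapsto(y,\sum_ix_i)$, with the noise $\sigma_0$ assigned to the first factor, and the inequality tensorizes. We do not prove \eqref{LSI} for non-diagonal $b$.
\end{remark}

\section{Hypercontractivity and ergodicity in entropy}

\subsection{Models satisfying the rank condition}

We return to arbitrary $m$. Condition \eqref{K} allows $\Gamma$ to be degenerate, and Theorem \ref{thm:LSI} shows that it does not imply \eqref{LSI}.

\begin{theorem}\label{thm:hyper}
Consider the subcritical model \eqref{model} with $a_1,\dots,a_m>0$, and assume \eqref{K}. There are $t_0,c,C>0$ such that the following hold.
\begin{enumerate}[label=\arabic*)]
\item For $t\ge t_0$, the operator $P_t$ is Hilbert--Schmidt on $L^2(\mu)$ and, for every $z\in\mathcal D$,
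\begin{equation}\label{chi}
\Big\|\frac{\mathrm dP_t(z,\cdot)}{\mathrm d\mu}-1\Big\|_2\le e^{C\varrho(t)\z}-1 .
\end{equation}
\item The spectrum of $\mathcal A$ on $L^2(\mu)$ is $\{-\sum_jk_j\lambda_j:k\in\N^{m+n}\}$. It consists of eigenvalues of finite algebraic multiplicity, and all generalized eigenfunctions are polynomials.
\item $\|P_t\|_{2\to q}=1$ whenever $2\le q\le c/\varrho(t)$. Conversely, $\|P_t\|_{2\to q}=1$ implies $q\le C/\varrho(t)$.
\item For all $t\ge0$, we have $\eta(t)\asymp\varrho(t)$ and $\|P_t-\mu\|_{2\to2}\asymp\varrho(t)$.
\end{enumerate}
\end{theorem}

As in Wang's approach to degenerate diffusions \cite{Wang}, we deduce hypercontractivity from a pointwise bound on $P_tf$ and exponential integrability. The pointwise bound is obtained here from the branching structure. The initial state affects $Z_t$ only through a small Poisson number of surviving families and a small translation of $X$, and this translation is blurred by families which were born later and have already died.

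We use the following consequence of the L\'evy--It\^o decomposition. Let $(U,V)$ be infinitely divisible in $\R_+^m\times\R^n$, with $\PP(U=0)=e^{-v}>0$. Then $U$ is compound Poisson, and
\begin{equation}\label{split}
(U,V)\overset{\rm law}=(0,V^0)+\zeta_1+\dots+\zeta_N ,
\end{equation}
with independent terms. Here $N$ is Poisson with mean $v$, and $V^0$ has the law of $V$ given $U=0$. The law of the $\zeta_k$ is the normalized restriction of the L\'evy measure to $\{U\ne0\}$, so it is the same for all convolution powers of $(U,V)$.

Let $\bar Z=(\bar Y,\bar X)$ solve \eqref{model} from $0$, with $\sigma_0$ replaced by zero, and with $a$ replaced by zero after time $1$. By \eqref{affine} and Lemma \ref{lem:basic}, $\bar Z_3$ is infinitely divisible and $\PP(\bar Y_3=0)>0$. Let $\Xi$ have the law of $\bar X_3$ given $\bar Y_3=0$. The next lemma is proved after the theorem.

\begin{lemma}\label{lem:noise}
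Under \eqref{K}, $\Xi$ has a density $h$ with $ce^{-K|x|}\le h(x)\le C$ for some $K>0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:hyper}]
\textbf{Step 1: decomposition of the transition law.} Let $t\ge3$ and $v=v(t)$; the constants in the first two steps do not depend on $t$. By \eqref{affine}, $P_t(z,\cdot)$ is the convolution of $P_t(0,\cdot)$, the point mass at $(0,e^{-t\theta}x)$, and $m$ infinitely divisible laws, the $i$th being the $y_i$th convolution power of a fixed law. The law of $\bar Z_3$ has transform $\exp\int_2^3a\cdot\psi_s^Y\dd s$, so it is a convolution factor of $P_t(0,\cdot)$. Applying \eqref{split} to it and to the $m$ other laws, we obtain
\begin{equation}\label{channel}
Z_t\overset{\rm law}=(0,D+\Xi)+\zeta_0+\sum_{i=1}^m\sum_{k=1}^{N_i}\zeta_{ik} .
\end{equation}
All these variables are independent, and $N_i$ is Poisson with mean $v_iy_i$. The vector $D$ has the law of $X_t$ given $Y_t=0$, for the process started at $z$ with $a=0$ and $\sigma_0=0$. Only the laws of $N$ and $D$ depend on $z$. By Lemma \ref{lem:basic},
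\begin{equation}\label{Dmom}
\E e^{\eps_0|D|}\le Ce^{C\varrho(t)|z|},\qquad\E e^{\eps_0|\Xi|}\le C .
\end{equation}

\textbf{Step 2: a likelihood ratio bound.} In multi-index notation, the pair $(N,D+\Xi)$ has the density
\[
k_z(j,w)=e^{-v\cdot y}\,\frac{v^jy^j}{j!}\;\E h(w-D),\qquad (j,w)\in\N^m\times\R^n .
\]
Put $\bar k=\int k_z\,\mu(\mathrm dz)$. Lemma \ref{lem:noise}, \eqref{Dmom} and Jensen's inequality give
\[
c\,e^{-K|w|-C_1|z|}\,\frac{v^jy^j}{j!}\le k_z(j,w)\le C\,\frac{v^jy^j}{j!} .
\]
By Lemma \ref{lem:basic}, $\mu(y^j)\ge c^{|j|}j!$ and $\mu(y^je^{\eps_0|z|/2})\le C^{1+|j|}j!$. With $\alpha=\eps_0/(\eps_0+2C_1)$, H\"older's inequality reads
\[
\mu(y^j)\le\mu(y^je^{-C_1|z|})^\alpha\,\mu(y^je^{\eps_0|z|/2})^{1-\alpha}.
\]
Hence $\mu(y^je^{-C_1|z|})\ge c^{1+|j|}j!$ and $\bar k(j,w)\ge c^{1+|j|}v^je^{-K|w|}$. For $0<\eps\le1$ we have $y^j/j!\le\eps^{-|j|}e^{\eps|y|}$, so
\[
k_z(j,w)/\bar k(j,w)\le Ce^{\eps|y|}(C/\eps)^{|j|}e^{K|w|} .
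\]
Fix $\delta=1\wedge(\eps_0/K)$. The generating function of $N$, the bound $|v|\le C\varrho(t)$ and \eqref{Dmom} yield
\begin{equation}\label{LR}
\sum_j\int(k_z/\bar k)^{\delta}\,k_z\dd w\le C\exp\big((\eps+C\varrho(t)/\eps)|z|\big).
\end{equation}

\textbf{Step 3: compactness.} Let $r=1+1/\delta\ge2$. By \eqref{channel}, $P_tf(z)=\sum_j\int\tilde fk_z\dd w$, where $\tilde f(j,w)$ is an average of $f$ which does not depend on $z$. By Jensen's inequality and stationarity, $\sum_j\int|\tilde f|^r\bar k\dd w\le\|f\|_r^r$. We choose $\eps$ small and then $t=T$ large. H\"older's inequality and \eqref{LR} give
\[
|P_Tf(z)|\le Ce^{\eps_0|z|/(2r)}\|f\|_r .
\]
In particular, $P_T$ is bounded from $L^r$ to $L^{2r}$. It is also a contraction of $L^1$. By the Riesz--Thorin theorem, for $1<p\le r$ it maps $L^p$ to $L^{\tilde p}$, where
\[
1-\frac1{\tilde p}=\frac{2r-1}{2r-2}\Big(1-\frac1p\Big).
\]
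So some power of $P_T$ maps $L^2$ to $L^r$. Thus there is $t_0$ with $|P_{t_0}f(z)|\le Ce^{\eps_0|z|/2}\|f\|_2$ for all $z$. It follows that $P_{t_0}$ has a kernel in $L^2(\mu\otimes\mu)$, and $P_t$ is Hilbert--Schmidt for $t\ge t_0$. Applying $P_s$ and Lemma \ref{lem:basic}, we also get
\begin{equation}\label{point}
|P_{t_0+s}f(z)|\le Ce^{C\varrho(s)|z|}\|f\|_2,\qquad s\ge0 .
\end{equation}

\textbf{Step 4: the spectrum.} Polynomials are dense in $L^2(\mu)$, since $\mu$ has an exponential moment. No non-zero polynomial vanishes $\mu$-a.e. Indeed, let $f$ be a real one of minimal degree. From $\mu(\mathcal Af^2)=0$ we get $\mu(\Gamma(f))=0$. As $y_i>0$ a.e., the derivatives $\partial_{y_i}f$ vanish a.e., hence identically. So $f$ depends only on $x$, whose law is absolutely continuous by \eqref{channel}. This is a contradiction.

The space $\mathcal P_k$ of polynomials of degree at most $k$ is invariant under the semigroup. On $\mathcal P_k/\mathcal P_{k-1}$, the generator acts as $-\Theta z\cdot\nabla$. Its eigenvalues there are the numbers $-\sum_jk_j\lambda_j$ with $\sum_jk_j=k$. By Theorem \ref{C}, every point of the $L^2$ spectrum is isolated and has a Riesz projection of finite rank. This projection preserves each $\mathcal P_k$. By density, its range consists of polynomials. This proves 2).

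\textbf{Step 5: proof of \eqref{chi}.} By Step 4 and Theorem \ref{C}, the centered functions of $L^2(\mu)$ form a topological direct sum $\mathcal H_1\oplus\mathcal H_2$ of invariant subspaces. The space $\mathcal H_1$ corresponds to the eigenvalues with real part larger than $-3\lambda/2$, so it consists of centered affine functions. On $\mathcal H_2$ we have $\|P_t\|\le Ce^{-\lambda t}$.

Let $\bar z$ be the mean of $\mu$. For $f=u\cdot(z-\bar z)$ we have $P_tf=u\cdot e^{-t\Theta}(z-\bar z)$ and $\|f\|_2\asymp|u|$. This proves that $\|P_t-\mu\|_{2\to2}\asymp\varrho(t)$, and that $|P_tf(z)|\le C\varrho(t)\z\|f\|_2$ on $\mathcal H_1$.

For $f\in\mathcal H_2$ and $0\le s\le t-t_0$, we apply \eqref{point} to $P_{t-t_0-s}f$ and use \eqref{rho}:
\[
|P_tf(z)|\le Ce^{-\lambda(t-s)}e^{C\varrho(s)\z}\|f\|_2\le C\,\frac{\varrho(t)}{\varrho(s)}\,e^{C\varrho(s)\z}\|f\|_2 .
\]
If $\varrho(t-t_0)\z\le1$, we choose $s$ with $\varrho(s)\z=1$, which is possible since $\varrho(0)=1$. Otherwise we take $s=t-t_0$. In both cases, and hence for every centered $f$,
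\[
|P_tf(z)|\le C\varrho(t)\z\,e^{C\varrho(t)\z}\|f\|_2 .
\]
Since $ue^u\le e^{2u}-1$ for $u\ge0$, duality gives \eqref{chi}.

\textbf{Step 6: hypercontractivity.} Let $2\le q\le c/\varrho(t)$. If $c$ is small, this forces $t\ge t_0$. It suffices to consider $f\ge0$ with $\mu(f)=1$. Put $s=\|f-1\|_2$, $\phi=P_tf-1$ and $\vartheta=C\varrho(t)$, with $C$ as in \eqref{chi}. Then $\|f\|_2^2=1+s^2$ and
\[
|\phi|\le s(e^{\vartheta\z}-1)\le s\vartheta\z e^{\vartheta\z}.
\]
We may make $q\vartheta$ as small as we wish. If $s\le1$, Taylor's formula and $\mu(\phi)=0$ give
\[
\mu\big((1+\phi)^q\big)\le1+q^2\mu\big(\phi^2(1+|\phi|)^{q-2}\big)\le1+(q\vartheta s)^2\mu\big(\z^2e^{q\vartheta\z}\big)\le1+s^2\le\|f\|_2^q .
\]
If $s>1$, we use $\z\le(2q/\eps_0)e^{\eps_0\z/(2q)}$ to get $\|\phi\|_q\le Cq\vartheta s\le2s/5$. Then $\|P_tf\|_q\le1+2s/5\le\|f\|_2$. So $\|P_t\|_{2\to q}=1$. Lemma \ref{lem:entropy} and the trivial bound $\eta\le1$ now give $\eta(t)\le C\varrho(t)$ for all $t$.

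\textbf{Step 7: optimality.} Let $e$ be a coordinate vector of $\R^{m+n}$, let $R\ge1$ and put $\nu=P_{t_0}(Re,\cdot)$. By \eqref{chi}, $H(\nu)\le\log\|\mathrm d\nu/\mathrm d\mu\|_2^2\le CR$. The mean of $\nu P_t$ is $Re^{-(t+t_0)\Theta}e+O(1)$. Hence
\[
H(\nu P_t)\ge\eps_0\,\nu P_t(|z|)-\log\mu(e^{\eps_0|z|})\ge\eps_0R\,|e^{-(t+t_0)\Theta}e|-C .
\]
Letting $R\to\infty$ and maximizing over $e$, we obtain $\eta(t)\ge c\varrho(t)$. If $\|P_t\|_{2\to q}=1$ with $q\ge2$, then $\eta(t)\le2/q$ by Lemma \ref{lem:entropy}, which gives the converse in 3).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Given $\bar Y$, the vector $\bar X_3$ is Gaussian with covariance
\[
\bar\Sigma=2\sum_{i=1}^m\int_0^3\bar Y^i_s\,e^{-(3-s)\theta}\sigma_i\sigma_i\tr e^{-(3-s)\theta\tr}\dd s
\]
and with a mean $\bar M$ such that $|\bar M|+\|\bar\Sigma\|\le C\int_0^3|\bar Y_s|\dd s$. By \eqref{K}, the integral of $\sum_ie^{-s\theta}\sigma_i\sigma_i\tr e^{-s\theta\tr}$ over any non-trivial interval is positive definite.

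\emph{Upper bound.} By this fact and equicontinuity, there is $l>0$ with the following property. For each $\xi$, there are an index $i$ and an interval $I\subset[0,1]$ of length $l$ such that $\xi\cdot\bar\Sigma\xi\ge c|\xi|^2\int_I\bar Y^i$. On $I$, the process $\bar Y^i$ dominates a CIR process restarted from zero. Therefore
\[
\E e^{-r^2\int_I\bar Y^i}\le\exp\Big(-a_i\int_0^lu\Big)\le Ce^{-cr},\qquad\text{where } u'=r^2-b_{ii}u-u^2,\quad u(0)=0 .
\]
So the characteristic function of $\bar X_3$ is integrable and its density is bounded. Conditioning on an event of positive probability preserves boundedness.

\emph{Lower bound.} For $R\ge1$, let $A_R$ be the event that $\bar Y^i_s\ge R$ for all $i$ and all $s\in[1,2]$. The comparison processes $\check Y^i$ of Lemma \ref{lem:basic} are independent and gamma distributed at time $1$. For a fixed large $C_0$, they all exceed $C_0R$ at that time with probability at least $e^{-CR}$. On $[1,2]$, the process $e^{b_{ii}(s-1)}\check Y^i_s$ is a martingale with conditional variance at most $C\check Y^i_1$. By Doob's inequality, it stays above half its initial value with conditional probability at least $1/2$. Hence $\PP(A_R)\ge e^{-CR}$.

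The variables $|\bar Y_2|$ and $\int_0^3|\bar Y|$ have exponential moments, by Lemma \ref{lem:basic} and Jensen's inequality. Choose $C_1$ with $\PP(|\bar Y_2|>C_1R)\le\PP(A_R)/2$ for all $R\ge1$. The Markov property at time $2$ gives
\[
\PP(A_R,\ \bar Y_3=0)\ge\tfrac12\PP(A_R)\,e^{-|v(1)|C_1R}\ge e^{-CR}.
\]
Then choose $C_2$ such that $\PP(\int_0^3|\bar Y|>C_2R)$ is at most half of this lower bound. We have found an event of probability at least $e^{-CR}$, determined by $\bar Y$, on which $\bar Y_3=0$, $|\bar M|\le CR$ and $cRI_n\le\bar\Sigma\le CRI_n$. For $R=1+|x|$, the conditional Gaussian density at $x$ is at least $cR^{-n/2}e^{-CR}$ on this event. The lower bound follows.
\end{proof}

\subsection{Time averages}

The information matrix of the maximum likelihood estimator in \cite{BDF} is made of time averages of unbounded functions. Hypercontractivity gives such averages the Chernoff bound of an independent sample from $\mu$ of size proportional to the observation time. The proportionality constant does not depend on the function.

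\begin{corollary}
Under the assumptions of Theorem \ref{thm:hyper}, there is $T_0>0$ such that, for all $T\ge T_0$, $f\in L^1(\mu)$ and $r\in\R$, the stationary process satisfies
\[
\PP\Big(\frac1T\int_0^Tf(Z_s)\dd s\ge r\Big)\le\exp\Big(-\frac T{8T_0}\,\sup_{u\ge0}\big(ur-\log\mu(e^{uf})\big)\Big).
\]
\end{corollary}

\begin{proof}
Choose $T_0$ with $\|P_t\|_{2\to4}=1$ for $t\ge T_0$, and write $T=Nt$ with $N\in\N$ and $T_0\le t\le2T_0$. By H\"older's inequality, the operator $\phi\mapsto e^{tf}P_t\phi$ has norm at most $\|e^{tf}\|_4$ on $L^2(\mu)$. By Jensen's inequality and stationarity,
\[
\E\exp\int_0^Tf(Z_s)\dd s\le\E\prod_{k=0}^{N-1}e^{tf(Z_{kt})}\le\mu(e^{4tf})^{T/(4t)}\le\mu(e^{8T_0f})^{T/(8T_0)} .
\]
We apply this to $uf/(8T_0)$ and use Markov's inequality.
\end{proof}

\subsection{A model without entropy contraction}

Consider the subcritical model, elliptic in the interior of $\mathcal D$,
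\begin{equation}\label{bad}
\mathrm dY_t=(a-Y_t)\dd t+\sqrt{2Y_t}\dd B_t,\qquad
\mathrm dX^j_t=(Y_t-jX^j_t)\dd t+\sqrt2\dd W^{0,j}_t,\quad j=1,2 .
\end{equation}
Here $\sigma_0=I_2$ and $\sigma_1=0$, so \eqref{K} fails. For $a>1$, the process is exponentially ergodic in total variation by \cite[Theorem 1.3]{FJKR}.

\begin{theorem}\label{thm:counter}
For the model \eqref{bad} with any $a>0$, and for every $t\ge0$, we have $\eta(t)=1$ and $\|P_t\|_{p\to q}=\infty$ for all $1\le p<q<\infty$.
\end{theorem}

\begin{proof}
Let $f_t(z)=\frac12(e^tx_1-e^{2t}x_2)$ and $\phi(s)=e^{-s}-e^{-2s}$. In the representation \eqref{rep}, $f_t$ is the sum of $\frac12\int_0^\infty\phi(s-t)Y_s\dd s$ and an independent Gaussian variable. Since $\phi(s)\le e^{-s}\mathbf 1_{s>0}$ and $\E e^{Y_0/2}<\infty$, Jensen's inequality shows that $\mu(e^{f_t})<\infty$ for every $t$.

On the other hand, $P_tf_t(z)=\frac12(x_1-x_2)+c_ty+c'_t$ for some real numbers $c_t,c'_t$. By Theorem \ref{A} with $I=[1,2]$, this variable has, under $\mu$, the independent summand $\frac12\int_I\phi\,Y^I$. As $\min_I\phi>0$, there is $\delta_0>0$, independent of $t$, such that
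\begin{equation}\label{infinite}
\mu\big(e^{P_tf_t/\delta_0}\big)=\infty\qquad\text{for all }t\ge0 .
\end{equation}

Suppose that one of the assertions fails. By Lemma \ref{lem:entropy}, there are $t$, $\delta<1$ and $K$ such that $H(\nu P_t)\le\delta H(\nu)+K$ for all $\nu$. After iteration, which changes $t$ and $K$, we may take $\delta=\delta_0$. For compactly supported $\nu$, we then have
\[
\nu(P_tf_t)\le H(\nu P_t)+\log\mu(e^{f_t})\le\delta_0H(\nu)+K'.
\]
Choosing $\mathrm d\nu$ proportional to $e^{P_tf_t/\delta_0}\mathbf 1_{|z|\le R}\dd\mu$, we get $\mu(e^{P_tf_t/\delta_0}\mathbf 1_{|z|\le R})\le e^{K'/\delta_0}$ for all large $R$. This contradicts \eqref{infinite}.
\end{proof}

\begin{remark}
Condition \eqref{K} is not necessary for hypercontractivity, as Theorem \ref{thm:LSI} shows when $\mathcal R$ is a proper invariant subspace containing $\kappa$. We leave open the exact characterization of the hypercontractive affine diffusions.
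\end{remark}

\appendix
\section*{Appendix}

We first state the bridge decomposition of Pitman and Yor \cite[Sections 4 and 5]{PY}. For its CIR form and the law of the area, see Glasserman and Kim \cite{GK}.

\begin{recalled}\label{A}
Let $\mathrm dY=(a-Y)\dd t+\sqrt{2Y}\dd B$ with $a>0$ and any initial law, and let $I\subset\R_+$ be a compact interval of length $l>0$. Then $Y$ has the law of $Y^I+Y'$, where $Y^I$ and $Y'$ are independent non-negative processes, and $Y^I$ is the CIR bridge from $0$ to $0$ on $I$, extended by zero. The process $Y^I$ is the sum of the atoms of a Poisson measure on non-negative paths supported in $I$. The image of its intensity $\mathbf n$ under $\omega\mapsto\int\omega$ is
\[
\frac as\sum_{k\ge1}e^{-r_ks}\dd s,\qquad r_k=\frac14+\frac{\pi^2k^2}{l^2}.
\]
Thus $\int Y^I$ is a sum of independent gamma variables of shape $a$ and rates $r_k$, and $\E\exp(r_1\int Y^I)=\infty$.
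\end{recalled}

The next statement collects the equivalence of Nash and Sobolev inequalities \cite{BCLS}, Rothaus' lemma and Herbst's argument \cite[Chapter 5]{BGL}.

\begin{recalled}\label{B}
\begin{enumerate}[label=\arabic*)]
\item Let $d>2$ and $\mathcal E_0(h)=\int y|\nabla h|^2\dd\mm$. If $\|h\|_{L^2(\mm)}^{2+4/d}\le C\mathcal E_0(h)\|h\|_{L^1(\mm)}^{4/d}$ for all compactly supported Lipschitz $h$, then $\|h\|^2_{L^{2d/(d-2)}(\mm)}\le C'\mathcal E_0(h)$ for all such $h$.
\item For any probability measure $\mu$, $\Ent_\mu(f^2)\le\Ent_\mu\big((f-\mu(f))^2\big)+2\Var_\mu(f)$.
\item If \eqref{LSI} holds, and $f$ is smooth with $\Gamma(f)$ bounded, then $\mu(e^{rf})<\infty$ for all $r\in\R$.
\end{enumerate}
\end{recalled}

The last statement is taken from Engel and Nagel \cite[Section V.3]{EN}.

\begin{recalled}\label{C}
Let $(P_t)$ be a strongly continuous semigroup on a Banach space, with $P_{t_0}$ compact for some $t_0$. The spectrum of its generator consists of isolated eigenvalues with Riesz projections of finite rank, and each half-plane $\{\operatorname{Re}\zeta>\alpha\}$ contains finitely many of them. On the kernel of the sum of the corresponding projections, $\|P_t\|\le C_\eps e^{(\alpha+\eps)t}$ for every $\eps>0$.
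\end{recalled}

\end{document}
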